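# How Far Can Kernel-Smoothed Scores Go? A Minimax Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score with a kernel is a simple model of how denoising diffusions avoid memorization. Gabriel, Ged, Han Veiga and Schertzer related it to a density estimator, the Log-Exponential Double-Kernel Density Estimator (LED-KDE), and asked which kernels are best. We determine the best achievable risks, up to constants, for $N$ samples from a smooth positive density on the $d$-dimensional torus. The smoothing kernel may be signed and position-dependent, and we make no Gaussian approximation.

At time $t$, smoothing can reduce the KL error from $1/(Nt^{d/2})$ to its square, but no further. As a result, the LED-KDE with a Gaussian first kernel saturates at the rate $N^{-4/(d+2)}$, however smooth the density is. A Student first kernel improves this to $N^{-4/d}$, and no unimodal first kernel does better. Without unimodality, two positive convolution kernels attain the minimax rate at every smoothness. Finally, the reverse diffusion can outperform every Gaussian LED-KDE by a power of $N$.

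## 1 Introduction

A denoising diffusion generates samples by following an estimate of the score of the noised data distribution. The exact minimizer of the training loss is the empirical score, which sends every trajectory back to a training point. Generalization therefore requires some regularization.

Gabriel et al. [1] model this regularization by applying a kernel $K$ to the empirical score. For a convolution kernel, the result is the score of the LED-KDE: form a kernel density estimator (KDE), take its logarithm, smooth it with $K$, and exponentiate. They replace the sampling error of the score by its Gaussian limit and derive upper bounds for Gaussian $K$. They suggest that smoothness of the data, signed kernels and kernels of mass other than one could give further gains. They also ask for the best time- and space-dependent kernel.

We study the quantitative form of this question: *how accurate can the smoothed score and the LED-KDE be when the kernels are chosen freely?*

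The answer is governed by a term that the Gaussian limit discards. Let $n=Nt^{d/2}$, the order of the number of data points within distance $\sqrt t$ of a given point. For large $n$ and small $t$, the KDE $p_t^N$ satisfies
$$
\mathbb E\log p_t^N\approx\log p_t-\frac{c}{n\,p}.
$$
This bias is smaller than the pointwise noise, which has size $n^{-1/2}$. Smoothing averages out the noise, however, while the bias remains. The bias is also a nonlinear function of $\log p$, and we show that no linear operator removes it.

### 1.1 Our contributions

**The best smoothing kernel.** At every time $t\le1$, we find the optimal risk of the smoothed score and of the LED-KDE over all data-independent kernels (Theorem 1).

**The best pair of kernels.** We find the optimal rate of the LED-KDE for Gaussian, unimodal and unrestricted first kernels (Theorem 2). Each rate has a lower bound and a matching construction, without logarithmic losses.

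**Reverse diffusion versus LED-KDE.** We show that the reverse diffusion can be polynomially more accurate than every LED-KDE with a Gaussian first kernel (Theorem 3).

All proofs are in Appendix A.

## 2 Related works

**Score smoothing.** Smoothed empirical scores were proposed as generative models in [2] and analyzed in a one-dimensional model in [3]. The closest works are [1], which defines the LED-KDE, and Farghly et al. [4]. The latter use the same density to model the output of a sampler with corrector steps, and show that it adapts to a data manifold. To our knowledge, no earlier work determines the optimal risk of these estimators over all kernels.

**Minimax score estimation.** Optimal or near-optimal rates for unrestricted estimators appear in [5, 6]. Recent guarantees for constrained score matching appear in [7, 8]. The usual nonparametric terms in our rates, and their lower bounds, are of this known type. Our contribution is the exact additional cost of being a fixed linear transform of the empirical score or of the log-KDE.

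**Logarithms of density estimators.** A KDE with a nonnegative kernel saturates at $N^{-4/(d+4)}$, a phenomenon going back to Rosenblatt [9]. Terrell and Scott [10] improve on this by combining the logarithms of several KDEs, whereas the LED-KDE uses only one.

The bias caused by the logarithm is familiar in entropy estimation [11], where plug-in estimators give the exponent $4/(d+2)$ [12]. The nearest-neighbor entropy estimator [13] has bias $N^{-2/d}$ [14], and it motivated our Student construction. That construction also draws on the scale invariance of power-law shot noise [15]; singular kernels were used for density estimation in [16]. These works analyze particular estimators, while our lower bounds hold uniformly over kernels that may change arbitrarily with $N$.

## 3 Mathematical Background

**Diffusion on the torus.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, a periodic version of the full-support setting in [1, Appendix A.10]. We represent points in $[-\frac12,\frac12)^d$ and write $|y|$ for the Euclidean norm of the representative. Let $\mathcal G_t$ be the periodization of the density of $\mathcal N(0,t\,\mathrm{Id})$.

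The data $X_1,\dots,X_N$ are i.i.d. with density $p=p_0$, and $p_0^N$ is their empirical measure. Set
$$
p_t=\mathcal G_t\star p,\qquad p_t^N=\mathcal G_t\star p_0^N,\qquad s_t=\nabla\log p_t,\qquad s_t^N=\nabla\log p_t^N .
$$

**Data distributions.** Fix $\beta\ge2$ and $R>0$. Let $\mathcal P$ be the set of densities whose logarithm has Hölder norm $\|\log p\|_{C^\beta}\le R$. We write
$$
n=Nt^{d/2},\qquad h_N=N^{-\frac2{2\beta+d}},\qquad r_N=N^{-\frac{2\beta}{2\beta+d}} .
$$
Here $r_N$ is the usual minimax rate of density estimation. Constants $c,C$, and those implicit in $\asymp$, depend only on $(d,\beta,R)$. All statements hold for $N\ge N_0(d,\beta,R)$.

**Smoothing kernels.** A *smoothing kernel* is any bounded linear operator $f\mapsto K\star f$ on $L^1(\mathbb T^d)$, or on $L^1$ vector fields in the case of scores. It may depend on $N,t,\beta,R$, but not on the data, and its norm may be arbitrarily large. This includes the identity and every signed kernel $K(x,y)$ with $\sup_y\int|K(x,y)|\,dx<\infty$. For scores, it may be matrix-valued.

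Our upper bounds use a low-pass filter. Fix a smooth even function $\vartheta$, compactly supported in $(-1,1)^d$ and equal to one near zero, and set
$$
\phi(x)=\sum_{\xi\in\mathbb Z^d}\vartheta\big(\sqrt{h_N}\,\xi\big)e^{2\pi i\xi\cdot x}.
$$

**The LED-KDE.** A *first kernel* is a probability density $L$ on $\mathbb T^d$, bounded away from zero and infinity, acting by convolution. Following [1, Definition 1], set
$$
(K,L)\star p_0^N=\frac1Z\exp\big[K\star\log(L\star p_0^N)\big],
$$
where $Z$ normalizes the density. If $Z=\infty$, the loss is taken to be infinite.

We call a function *unimodal* if it is even in each coordinate and nonincreasing in each $|y_j|\in[0,\frac12]$. Examples are $\mathcal G_t$, all radially nonincreasing kernels, and the ball kernels with a positive floor used in [1, Appendix B.1].

## 4 The Best Smoothing Kernel at a Fixed Time

**Theorem 1.** *Uniformly in $t\in(0,1]$, with infima over all smoothing kernels,*
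$$
\text{(i)}\quad\inf_K\sup_{p\in\mathcal P}\mathbb E\int|K\star s_t^N-s_t|^2\,p_t\ \asymp\ \min\Big\{1,\frac1{n^2}\Big\}+\frac1{N(t\vee h_N)^{1+d/2}},
$$
$$
\text{(ii)}\quad\inf_K\sup_{p\in\mathcal P}\mathbb E\,D_{\rm KL}\big(p_t\,\|\,(K,\mathcal G_t)\star p_0^N\big)\ \asymp\ \min\Big\{1,\frac1{n^2}\Big\}+\frac1{N(t\vee h_N)^{d/2}}.
$$
*Both rates are attained by $K=0$ for $t<N^{-2/d}$, by $K=\phi$ for $N^{-2/d}\le t<h_N$, and by the identity for $t\ge h_N$.*

The second term in (i) has the form predicted by the spectral heuristic of [1]. The first term is absent from that heuristic, and it dominates over a polynomial range of times at which $n\to\infty$.

**Critical sample size.** Either risk can be made to vanish if and only if $N\gg t^{-d/2}$. Thus no kernel lowers the critical sample size for the score or for the LED-KDE. This does not contradict the smaller critical size proposed in [1] for the reverse diffusion, where an inaccurate score may act for only a short time.

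**Effective dataset size.** Suppose $N^{-2/d}\ll t\le h_N$. The unsmoothed KDE has KL risk of order $1/n$, by Lemma 4(a) below. Let $N_{\rm eff}$ be the sample size at which it matches the best LED-KDE. Part (ii) gives
$$
\frac{N_{\rm eff}}N\asymp\min\Big\{\Big(\frac{h_N}t\Big)^{d/2},\ Nt^{d/2}\Big\}.
$$
The first expression is the gain suggested in [1] for the reverse diffusion. For the LED-KDE, the second expression caps that gain and makes it decrease again at small times.

## 5 The LED-KDE as a Density Estimator: three rates

### 5.1 Choice of the first kernel

We now estimate $p$ itself and optimize both kernels. For a class $\mathcal L$ of first kernels, define
$$
\mathcal R_N(\mathcal L)=\inf_{L\in\mathcal L}\ \inf_K\ \sup_{p\in\mathcal P}\ \mathbb E\,D_{\rm KL}\big(p\,\|\,(K,L)\star p_0^N\big).
$$

**Theorem 2.**

*(i) For the Gaussian kernels $\mathcal G_t$, $0<t\le1$,*
$$
\mathcal R_N\asymp r_N+N^{-4/(d+2)}.
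$$
*This is attained by $K=\phi$ and $t=N^{-2/(d+2)}$.*

*(ii) For the class of all unimodal first kernels,*
$$
\mathcal R_N\asymp r_N+N^{-4/d}.
$$
*This is attained by $K=\frac d{d+3}\phi$ and the Student kernel $L(y)\propto(\eta^2+|y|^2)^{-(d+3)/2}$, for every $0<\eta\le N^{-3}$.*

*(iii) For the class of all first kernels, $\mathcal R_N\asymp r_N$. This is attained with a Gaussian smoothing kernel $K$.*

A Gaussian first kernel can therefore be minimax optimal exactly when $\beta(d-2)\le2d$. For unimodal kernels, the condition is $\beta(d-4)\le2d$.

In (i), the heat flow contributes a bias $t$ and the logarithm contributes a bias $1/n$. These two terms can cancel at one frequency, but not at two. In (ii), scale invariance makes the expected log-KDE a multiple of $\log p$, up to a constant and an error of order $N^{-2/d}+N^{-1}$. A kernel $K$ of mass $d/(d+3)$ corrects the multiple.

The lower bound in (ii) cannot rely on a bandwidth expansion, since $L$ has no prescribed shape or scale. We instead compare two densities whose logarithms share one Fourier coefficient. The corresponding coefficients of the expected log-KDE are integrals of polynomials with positive coefficients, and unimodality orders them term by term.

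Part (iii) shows that a shape restriction is necessary. Its kernel oscillates on a very fine scale, so that averaging by $K$ simulates auxiliary randomness.

### 5.2 The reverse diffusion outperforms the Gaussian LED-KDE

Let $T=\log N$. Given smoothing kernels $(K_u)$, consider
$$
dY_v=K_{T-v}\star s^N_{T-v}(Y_v)\,dv+dB_v,\qquad Y_0\text{ uniform on }\mathbb T^d .
$$
Write $\tilde q_t$ for the law of $Y_{T-t}$, and set
$$
\mathbb L_t=\int_t^T\!\!\int|K_u\star s_u^N-s_u|^2\,p_u\,dx\,du .
$$
For bounded drifts, Girsanov's theorem gives the inequality used in [1] (see [17]):
$$
D_{\rm KL}(p_t\|\tilde q_t)\le\tfrac12\mathbb L_t+D_{\rm KL}(p_T\|1).\tag{1}
$$
We show in the appendix that (1) implies $D_{\rm KL}(p\|\tilde q_t)\le C(t^2+\mathbb L_t+1/N)$ for $t\le1$.

**Theorem 3.** *Take $K_u=\phi$ for $u<h_N$, take the identity otherwise, and stop at $t_N=N^{-2/(d+1)}$. Then*
$$
\sup_{p\in\mathcal P}\mathbb E\,D_{\rm KL}(p\|\tilde q_{t_N})\le C\big(r_N+N^{-4/(d+1)}\big).
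$$
*Conversely, every measurable family $(K_u)$ and every $t\in(0,1]$ satisfy*
$$
\sup_{p\in\mathcal P}\,(t^2+\mathbb E\,\mathbb L_t)\ge cN^{-4/(d+1)}.
$$

Whenever $\beta(d-2)>2d$, this sampler beats every Gaussian LED-KDE by a power of $N$. For a convolution kernel $K$, the LED-KDE is the equilibrium of the Langevin dynamics driven by $K\star s_t^N$. In this regime, running a final Langevin corrector to equilibrium therefore makes the worst-case rate strictly worse.

## 6 Discussion

Signed kernels and kernels of mass other than one do yield the kind of gain anticipated in [1], and Theorems 1 and 2 give its exact extent. Dependence of $K$ on position gives no further improvement in rate over $\mathcal P$.

The obstruction comes from averaging the empirical score with weights that ignore the data. The weighted average $K\star(p_t^Ns_t^N)/K\star p_t^N$, for a positive convolution kernel $K$, is simply the score of a wider KDE. Least-squares score matching also weights by $p_t^N$. This distinction matters when a trained model at small times is represented by a fixed equivalent kernel.

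**Limitations.**

1. We treat full support on a flat torus, with constants that depend on the dimension.
2. The lower bounds do not cover data-dependent kernels or smoothing across times.
3. The converse in Theorem 3 limits what can be deduced from $t^2+\mathbb L_t$. It is not a lower bound on the actual error of the reverse diffusion.
4. The kernel in Theorem 2(iii) is an existence result and is unsuitable for computation.

# Appendix

## A Proofs

### A.1 Notation and elementary facts

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb T^d)$, $[Z]_q=(\mathbb E|Z|^q)^{1/q}$ for moments, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. For a first kernel $L$, set
$$
S(x)=\sum_{i\le N}L(x-X_i),\qquad S'(x)=\sum_{i<N}L(x-X_i),
$$
$$
U=\log\frac SN,\qquad F_p=\mathbb EU,\qquad \delta(x,y)=\log\Big(1+\frac{L(y)}{S'(x)}\Big).
$$
We also use this notation for the singular kernel $|y|^{-d-3}$, whose logarithm lies in every $L^q$ with $q<\infty$.

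**The expected logarithm.** Frullani's formula is $\log z=\int_0^\infty(e^{-\lambda}-e^{-\lambda z})\,d\lambda/\lambda$. Its integrand has constant sign, so Fubini's theorem applies. Let $g_\lambda=1-e^{-\lambda L}$, and let $F_1$ be the constant value of $F_p$ for the uniform density. Then
$$
F_p(x)-F_1=\int_0^\infty\Big[(1-g_\lambda\star1)^N-(1-g_\lambda\star p(x))^N\Big]\frac{d\lambda}\lambda .\tag{2}
$$

**Nearest neighbors.** Since $p\ge e^{-R}$, the variable $\rho=N^{1/d}\min_{i<N}|x-X_i|$ satisfies
$$
\mathbb P(\rho>u)\le e^{-cu^d}.\tag{3}
$$

**The heat kernel.** For $t\le1$, the periodization formula gives
$$
1\le\frac{\mathcal G_t(y)}{(2\pi t)^{-d/2}e^{-|y|^2/2t}}\le C,\qquad|\nabla\log\mathcal G_t|\le\frac Ct.\tag{4}
$$
The ratio tends to one as $t\to0$, uniformly for $|y|\le\frac14$. For $p\in\mathcal P$, we have $\|\log p_t\|_{C^\beta}\le C$ and $\|\log p_t-\log p\|_\infty\le Ct$.

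**The filter.** Put $b=\sqrt{h_N}$, so that $r_N=b^{2\beta}=1/(Nb^d)$. The function $\phi$ periodizes a rescaled Schwartz function of integral one whose higher moments vanish. Hence
$$
\|\phi\|_1\le C,\qquad\|\phi\|_\infty+\|\phi\|_2^2+b^2\|\nabla\phi\|_2^2\le Cb^{-d},\qquad\|\phi\star f-f\|_\infty\le Cb^\gamma\|f\|_{C^\gamma}\tag{5}
$$
for $\gamma\in\{\beta-1,\beta\}$.

**The KL divergence.** Let $\chi(w)=e^w-1-w$, which is at least $c\min\{w^2,|w|\}$. For densities $q\propto fe^w$,
$$
D_{\rm KL}(f\|q)=\log\int fe^w-\int fw\le\int f\chi(w),\tag{6}
$$
with equality if $q=fe^w$. The middle expression vanishes at $w=0$ and is 2-Lipschitz in $w$ for the supremum norm.

### A.2 Bias and fluctuations of the log-KDE

**Lemma 4.** *Let $L=\mathcal G_t$, with $t\le1$ and $n\ge1$. Uniformly in $p\in\mathcal P$ and $x,y$:*

*(a) $F_p=\log p_t-\dfrac{\operatorname{Var}p_t^N}{2p_t^2}+O(n^{-3/2})$. In particular, $|F_p-\log p_t|\le C/n$.*

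*(b) $[\delta(x,y)]_q\le C_q\,n^{-1}(1+|y|/\sqrt t)^{-d-1}$ for every $q\ge1$.*

*(c) $|\nabla F_p-s_t|\le C/n$.*

*Proof.* Let $\epsilon=S(x)/(Np_t(x))-1$ in (a), and replace $S$ by $S'$ in (b) and (c). Each summand of $S/N$ is at most $C/n$. With $\Omega=\{|\epsilon|\le\frac12\}$, Bernstein's inequality gives
$$
[\epsilon]_q\le C_qn^{-1/2},\qquad\mathbb P(\Omega^c)\le Ce^{-cn}.
$$
Also $\mathbb E\epsilon=0$ in (a), and $\mathbb E\epsilon=-1/N$ in (b) and (c). Since $n\ge1$, (4) gives $S(x)\ge S'(x)\ge ct^{-d/2}e^{-\rho^2/2}$.

(a) On $\Omega$, we have $\log(1+\epsilon)=\epsilon-\epsilon^2/2+O(|\epsilon|^3)$. Everywhere, $|\log(1+\epsilon)|\le C+\log n+\rho^2+|\epsilon|$. By Cauchy–Schwarz and (3), the contributions from $\Omega^c$ are $O(e^{-cn})$. Taking expectations proves (a).

(b) Put $u=|y|/\sqrt t$. Considering separately $u\le2\rho$ and $u>2\rho$ gives
$$
\delta(x,y)\le\log\big(1+Ce^{(\rho^2-u^2)/2}\big)\le C(1+\rho)^{d+3}(1+u)^{-d-1}.
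$$
Therefore
$$
[\delta(x,y)\mathbf 1_{\Omega^c}]_q\le C_qe^{-c_qn}(1+u)^{-d-1}.\tag{7}
$$
On $\Omega$, we have $\delta(x,y)\le\mathcal G_t(y)/S'(x)\le Cn^{-1}e^{-u^2/2}$. This proves (b).

(c) Differentiate the identity
$$
F_p(x)=\int\log\Big(\frac1N\sum_i\mathcal G_t(y_i)\Big)\prod_ip(x-y_i)\,dy_1\cdots dy_N .
$$
Symmetry and $\int\nabla p=0$ give
$$
\nabla F_p(x)=\int\nabla p(x-y)\,N\,\mathbb E\delta(x,y)\,dy .
$$
On $\Omega$,
$$
N\delta(x,y)=\frac{\mathcal G_t(y)}{p_t(x)}\big(1-\epsilon+O(\epsilon^2+n^{-1})\big).
$$
This event thus contributes $s_t(x)+O(1/n)$. By (7), its complement contributes $O(ne^{-cn})$. ∎

**Lemma 5.** *Suppose that for each $q\ge2$ there is a function $a_q$ such that*
$$
\sup_x\,[\delta(x,y)]_q\le a_q(y),\qquad\int(a_q+a_q^q)\le C_q/N.\tag{8}
$$
*(a) For bounded $f$, $\operatorname{Var}\int fU\le C\|f\|_2^2/N$.*

*(b) If also $\|\alpha F_p-c_0-\log p_\sigma\|_\infty\le B\le C$ for some $\alpha\in(0,1]$, $c_0\in\mathbb R$ and $\sigma\in[0,1]$, then*
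$$
\mathbb E\,D_{\rm KL}\big(p_\sigma\,\|\,(\alpha\phi,L)\star p_0^N\big)\le C(B^2+r_N).
$$

By Lemma 4(b), condition (8) holds for $\mathcal G_t$ when $t\le1$ and $n\ge1$.

*Proof.* Let $Z=\int fU$. Let $Z_i'$ be its value after resampling $X_i$, and let $\mathbb E'$ average over the resampled points. The Efron–Stein inequality and its moment version [18, Theorem 2] state that, for $q\ge2$,
$$
[Z-\mathbb EZ]_q^2\le C_q\Big[\sum_i\mathbb E'(Z-Z_i')^2\Big]_{q/2}.
$$
Set $\pi_i=L(\cdot-X_i)/S$, $\delta_i=-\log(1-\pi_i)$ and $W_i=\int f\delta_i$. Then $Z-Z_i'=W_i-W_i'$, where $W_i'$ is the resampled version of $W_i$.

Given $X_i=y$, Minkowski's inequality bounds the conditional $q$-th moment norm of $W_i$ by $\int|f(x)|a_q(x-y)\,dx$. By Young's inequality, this function of $y$ has $L^2$ norm at most $C_q\|f\|_2/N$. Hence
$$
\mathbb EW_i^2+[\mathbb E'W_i'^2]_{q/2}\le C_q\|f\|_2^2/N^2.
$$
Taking $q=2$ proves (a).

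For higher moments, Cauchy–Schwarz gives
$$
\sum_iW_i^2\le\Big(\max_i\int\delta_i\Big)\int f^2\sum_i\delta_i .
$$
By (8), $[\int\delta_i]_q\le C_q/N$, so the first factor has moment norm at most $C_qN^{1/q-1}$. The $\pi_i$ sum to one, and at most one exceeds $\frac12$. Thus $\sum_i\delta_i\le2+\max_i\delta_i$. Moreover, $\mathbb E\max_i\delta_i(x)^q\le CN\int a_q^q\le C_q$. The second factor therefore has moment norm at most $C_q\|f\|_2^2$, and
$$
[Z-\mathbb EZ]_q^2\le C_qN^{1/q-1}\|f\|_2^2.\tag{9}
$$

For (b), the estimator is proportional to $p_\sigma e^{w_0+w_1}$, where
$$
w_0=\phi\star(\alpha F_p-c_0)-\log p_\sigma,\qquad w_1=\alpha\phi\star(U-F_p).
$$
By (5) and (a), $\|w_0\|_\infty\le C(B+b^\beta)$ and $\mathbb E\|w_1\|_2^2\le Cr_N$. The function $w_1$ is a trigonometric polynomial of degree at most $1/b$ in each variable. Nikolskii's inequality $\|w_1\|_\infty^q\le C_qb^{-d}\|w_1\|_q^q$ and (9) give
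$$
\mathbb E\|w_1\|_\infty^q\le C_qb^{-d}N^{1/2}r_N^{q/2}\le C/N
$$
for a sufficiently large fixed $q$. By (6), the loss is at most $C\|w_0+w_1\|_2^2$ when $\|w_1\|_\infty\le1$, and at most $C\|w_1\|_\infty^q$ otherwise. ∎

### A.3 Two tools for lower bounds

Averaging over translations reduces an arbitrary smoothing kernel to one number per frequency.

**Lemma 6.** *Let $L$ be even, let $K$ be a smoothing kernel, and let $\xi\in\mathbb Z^d\setminus\{0\}$. In each of the following cases, there is $\kappa\in\mathbb R$ such that the conclusion holds for every even $p\in\mathcal P$.*

*(a) If $\sup_{\mathcal P}\mathbb E\,D_{\rm KL}(p_\sigma\|(K,L)\star p_0^N)\le\varepsilon^2\le1$ for some $\sigma\in[0,1]$, then*
$$
|\kappa\hat F_p(\xi)-\widehat{\log p_\sigma}(\xi)|\le C\varepsilon .
$$
*(b) If $L=\mathcal G_t$ and $K$ acts on vector fields, then $|\kappa\hat F_p(\xi)-\widehat{\log p_t}(\xi)|^2$ is at most $C$ times the score risk averaged over the translates of $p$.*

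*Proof.* (a) Let $w$ be the logarithm of the ratio of the estimator to $p_\sigma$. The equality case of (6) gives $\|w\|_1\le C(\sqrt{D_{\rm KL}}+D_{\rm KL})$, so $|\mathbb E\hat w(\xi)|\le C\varepsilon$. The normalizing constant does not affect this coefficient. Applying the bound to $p(\cdot-z)\in\mathcal P$ gives
$$
\Big|\big(K\star F_p(\cdot-z)\big)^{\wedge}(\xi)-e^{-2\pi i\xi\cdot z}\,\widehat{\log p_\sigma}(\xi)\Big|\le C\varepsilon .
$$
Let $E_\xi(x)=e^{2\pi i\xi\cdot x}$. Multiply the expression inside the modulus by $E_\xi(z)$ and integrate, using
$$
\int E_\xi(z)F_p(\cdot-z)\,dz=\hat F_p(\xi)E_\xi .
$$
This gives the claim with $\kappa=(K\star E_\xi)^\wedge(\xi)$. Both Fourier coefficients in the claim are real, so we may replace $\kappa$ by its real part.

(b) Apply the same averaging to $\mathbb Es_t^N=\nabla F_p$, whose coefficient is $2\pi i\xi\hat F_p(\xi)$, and take the component along $\xi$. The multiplier is the real part of $|\xi|^{-2}\,\xi\cdot(K\star(\xi E_\xi))^\wedge(\xi)$. Jensen's inequality and $p_t\ge e^{-R}$ give the stated bound. ∎

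The second tool is a standard application of Assouad's lemma.

**Lemma 7.** *Let $t\in[0,1]$ and $h=t\vee h_N$. Every estimator of $s_t$ has worst-case risk at least $c/(Nh^{1+d/2})$. Every estimator of $p_t$ has worst-case KL risk at least $c/(Nh^{d/2})$.*

*Proof.* Let $M=\lceil h^{-1/2}\rceil$. Place a rescaled copy $\psi_j$ of a fixed nonzero smooth mean-zero bump inside each of the $M^d$ grid cubes. For signs $\omega_j$, set
$$
p^\omega=1+A\sum_j\omega_j\psi_j,\qquad A=c_0\sqrt{M^d/N}.
$$
Since $AM^\beta\le Cc_0$, these densities lie in $\mathcal P$ for small $c_0$. The sample laws for sign vectors differing in one place have KL divergence at most $Cc_0^2\le1$. By Assouad's lemma [19, Theorem 2.12], every estimator of $\omega$ then has worst-case expected Hamming loss at least $cM^d$.

Let $\omega,\omega'$ be at Hamming distance $H$, and put $f=p^\omega-p^{\omega'}$. Then $\|f\|_2^2\asymp A^2H/M^d$, and $\|\nabla^jf\|_2\asymp M^j\|f\|_2$ for $j=1,2$. Jensen's inequality in Fourier space gives
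$$
\|\mathcal G_t\star g\|_2^2\ge\|g\|_2^2\exp\big(-t\|\nabla g\|_2^2/\|g\|_2^2\big).
$$
As $tM^2\le4$, the function $f_t=\mathcal G_t\star f$ satisfies $\|f_t\|_2\ge c\|f\|_2$ and $\|\nabla f_t\|_2\ge cM\|f\|_2$.

The Hellinger distance between $p_t^\omega$ and $p_t^{\omega'}$ is thus at least $c\|f\|_2$. Their scores differ by
$$
\frac{\nabla f_t}{p_t^\omega}-\frac{f_t\,\nabla p_t^{\omega'}}{p_t^\omega\, p_t^{\omega'}},
$$
whose $L^2$ norm is at least $(c-CA)M\|f\|_2$. Taking $c_0$ small and rounding any estimator to the nearest hypothesis gives lower bounds $cA^2M^2$ for the score risk and $cA^2$ for the squared Hellinger risk. The KL divergence dominates the squared Hellinger distance. ∎

### A.4 The Gaussian bias cannot be removed linearly

Let $L=\mathcal G_t$. For $m\in\{1,2\}$, consider
$$
p^{a,m}(x)=1+a\cos(2\pi mx_1),\qquad0\le a\le a_0,
$$
where $a_0\in(0,\frac12]$ is small enough that these densities lie in $\mathcal P$. For a function $\Psi$ on $(0,\infty)$, set
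$$
\Psi^\sharp(a)=\frac1{2\pi}\int_0^{2\pi}\Psi(1+a\cos\theta)\cos\theta\,d\theta .
$$
The transforms of $\log r$ and of $1/r$ are, respectively,
$$
\ell(a)=\tfrac a2+\tfrac{a^3}8+\cdots,\qquad\iota(a)=-\tfrac a2-\tfrac{3a^3}8-\cdots .
$$
They are linearly independent and satisfy $a\ell'(a)=-\iota(a)$. Define
$$
\Phi_m(a)=\hat F_{p^{a,m}}(me_1),\qquad\Delta_m(\sigma)=\inf_{\kappa\in\mathbb R}\big\|\kappa\Phi_m-\ell(e^{-2\pi^2m^2\sigma}\,\cdot)\big\|_{L^2[0,a_0]}.
$$
The subtracted function is the coefficient of $\log p_\sigma^{a,m}$ at $me_1$.

**Lemma 8.** *There is a constant $t_1\in(0,1]$ such that:*

*(a) $\Delta_1(t)\ge c\min\{1,1/n\}$ for $t\le t_1$.*

*(b) $\Delta_1(0)+\Delta_2(0)\ge c\min\{1,t+1/n\}$ for $t\le1$.*

*Proof.* If either statement fails, there is a sequence with $N\to\infty$ along which its left side divided by the minimum on its right tends to zero. For (a), we may also require $t\to0$. After passing to a subsequence, one of three cases occurs.

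**Case 1: $t\to t_\infty>0$.** This concerns only (b). Lemma 4(a) gives $\Phi_1\to\ell(e^{-2\pi^2t_\infty}\cdot)$. Comparing linear and cubic coefficients shows that this limit and $\ell$ are linearly independent. Thus $\Delta_1(0)$ has a positive limit, a contradiction.

**Case 2: $t\to0$ and $n\to\infty$.** We have $\operatorname{Var}p_t^N=(\mathcal G_t^2\star p-p_t^2)/N$, so $n\operatorname{Var}p_t^N\to(4\pi)^{-d/2}p$ uniformly. With $c_d=\frac12(4\pi)^{-d/2}$, Lemma 4(a) gives
$$
\Phi_m=\ell(e^{-2\pi^2m^2t}\cdot)-\frac{c_d}n\big(\iota+o(1)\big)=\ell+\Big(2\pi^2m^2t-\frac{c_d}n\Big)\iota+o\Big(t+\frac1n\Big).\tag{10}
$$
If $v,w$ are sufficiently close to $\ell,\iota$ and $|\theta|\le1$, linear independence gives
$$
\|\kappa(v+\theta w)-v\|\ge c\big(|\kappa-1|+|\kappa\theta|\big)\ge c|\theta|\qquad\text{for all }\kappa .
$$
The first expression in (10) therefore yields $\Delta_1(t)\ge c/n$. For at least one $m\in\{1,2\}$, we have $|2\pi^2m^2t-c_d/n|\ge c(t+1/n)$. The second expression then yields $\Delta_m(0)\ge c(t+1/n)$. Either failure is contradicted.

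**Case 3: $n$ has a finite limit.** Then $t\to0$ and $\tau=n^{2/d}\to\tau_\infty\ge0$. Let $\bar\tau$ be an upper bound for $\tau$. Substitute $\lambda=(2\pi t)^{d/2}e^{z/\tau}$ in (2), and rescale the convolution variable by $N^{1/d}$. By (4) and dominated convergence, for $p=p^{a,1}$,
$$
Ng_\lambda\star p(x)\to p(x)V(z),\qquad V(z)=\int_{\mathbb R^d}\Big(1-\exp\big(-e^{(z-|v|^2/2)/\tau_\infty}\big)\Big)dv .
$$
When $\tau_\infty=0$, $V(z)$ means the volume of $\{|v|^2<2z\}$. In either case, $V(z)\le Ce^{z/\bar\tau}$ for $z<0$, and $V(z)\asymp z^{d/2}$ for $z\ge1$. The constants in this case may depend on $\bar\tau$.

We can pass to the limit in the $z$ integral. For $z<0$, the bracket in (2) is bounded in absolute value by $CN\int g_\lambda\le Ce^{z/\bar\tau}$. For $z>0$, each of its terms has the form
$$
\mathbb Ee^{-\lambda S(x)}\le\mathbb P(\rho^2>z)+\exp(-e^{z/2\bar\tau}),
$$
which has an integrable bound by (3). Thus $\tau(F_p(x)-F_1)\to\Psi(p(x))$ boundedly, where
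$$
\Psi(r)=\int_{\mathbb R}\big(e^{-V(z)}-e^{-rV(z)}\big)dz .
$$
In particular, $\tau\Phi_1\to\Psi^\sharp$ in $L^2[0,a_0]$.

The function $\Psi$ is holomorphic on $\{\operatorname{Re}r>0\}$. Suppose $\Psi^\sharp=\kappa\ell$, possibly with $\kappa=0$. Then $\Psi$ and $\kappa\log$ have the same odd Taylor coefficients at 1, so
$$
\Psi(1+u)-\Psi(1-u)=\kappa\log\frac{1+u}{1-u},\qquad0<u<1 .
$$
But $V(z)\asymp z^{d/2}$ makes the left side at least $c(1-u)^{-2/d}$ as $u\to1$. Hence $\Psi^\sharp$ and $\ell$ are linearly independent. Both $\Delta_1(0)$ and $\Delta_1(t)$ then have a positive limit, a contradiction. ∎

### A.5 Proofs of Theorem 1 and Theorem 2(i)

**Lower bounds in Theorem 1.** Lemma 7 gives the second term in each rate. For $t\le t_1$, Lemmas 6 and 8(a) give the first term. For $t>t_1$, the first term is $O(N^{-2})$ and is dominated by the second.

**Upper bounds in Theorem 1.** If $n<1$, the kernel $K=0$ gives bounded risks.

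If $n\ge1$ and $t<h_N$, write
$$
\phi\star s_t^N-s_t=\nabla\phi\star(U-F_p)+\phi\star(\nabla F_p-s_t)+(\phi\star s_t-s_t).
$$
By Lemma 5(a), Lemma 4(c) and (5), the mean squared norms of the three terms are at most $C/(Nb^{d+2})$, $C/n^2$ and $Cb^{2\beta-2}=C/(Nb^{d+2})$. This proves (i). Part (ii) follows from Lemma 5(b) with $\sigma=t$ and $B=C/n$.

If $t\ge h_N$, take the identity. The KL risk is $\int p_t(\log p_t-F_p)\le C/n$. On the event $p_t^N(x)\ge p_t(x)/2$,
$$
|s_t^N-s_t|\le C\big(|\nabla p_t^N-\nabla p_t|+|p_t^N-p_t|\big).\tag{11}
$$
The right side has second moment at most $C(\|\nabla\mathcal G_t\|_2^2+\|\mathcal G_t\|_2^2)/N\le C/(nt)$. By (4), the complementary event contributes at most $Ct^{-2}e^{-cn}$. This is negligible because $n\ge1/r_N$. ∎

**Theorem 2(i).** Lemmas 6(a) and 8(b) bound the risk below by $c\min\{1,t+1/n\}^2$, which is at least $cN^{-4/(d+2)}$. Lemma 7 at time zero gives $cr_N$, here and in the other two parts of Theorem 2.

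For the upper bound, take $t=N^{-2/(d+2)}$, so that $1/n=t$. Apply Lemma 5(b) with $\sigma=0$ and $B=Ct$. ∎

### A.6 Proof of Theorem 2(ii): upper bound

First take $L_0(y)=|y|^{-\gamma}$ with $\gamma=d+3$. For $\lambda=r^\gamma$, we have $g_\lambda(y)=G(y/r)$, where $G(v)=1-\exp(-|v|^{-\gamma})$. The function $G$ is even, with finite integral $c_G$ and finite second moment on $\mathbb R^d$. Extending the convolution integral from the cube to $\mathbb R^d$ costs $O(r^\gamma)$. Taylor's formula therefore gives
$$
g_\lambda\star p(x)=c_Gr^dp(x)+O(r^{d+2}),\qquad r\le1 .
$$
For $r$ below a small constant $r_0$, it follows that
$$
\Big|(1-g_\lambda\star p(x))^N-e^{-Nc_Gr^dp(x)}\Big|\le CNr^d(r^2+r^d)e^{-cNr^d}.
$$
For $r>r_0$, both terms are at most $e^{-cNr^d}$, since $L_0\ge c$. Integrating against $d\lambda/\lambda=\gamma\,dr/r$, (2) and Frullani's formula give
$$
F_p-F_1=\frac\gamma d\log p+O\big(N^{-2/d}+N^{-1}\big).
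$$

To verify (8), use $\log(1+uv)\le(1+u)\log(1+v)$ for $u,v\ge0$:
$$
\delta(x,y)\le(1+\rho^\gamma)\log\big(1+(N^{1/d}|y|)^{-\gamma}\big).
$$
The first factor has bounded moments by (3). For every $q\ge1$, the $q$-th power of the second factor has integral $O(1/N)$. Lemma 5(b), with $\alpha=d/\gamma$, gives risk at most $C(r_N+N^{-4/d})$.

Finally, let $L_\eta=(\eta^2+|y|^2)^{-\gamma/2}$. Since $|y|\ge|y_1|$, we have $\|\log L_\eta-\log L_0\|_1\le C\eta$. Replacing $L_0$ by $L_\eta$ changes $U$ by at most $CN\eta$ in $L^1$, and hence changes $\phi\star U$ by at most $CN^2\eta$ uniformly. For $\eta\le N^{-3}$, the loss changes by $O(1/N)$. Normalizing $L_\eta$ does not change the estimator. ∎

### A.7 Proof of Theorem 2(ii): lower bound

For $d=1$, Lemma 7 suffices, since $N^{-4}\le r_N$. Assume $d\ge2$, and set
$$
\zeta=(1,\dots,1),\qquad\xi_j=(d+1)e_j-\zeta .
$$
The vectors $\xi_j$ are linearly independent, and $\sum_j\xi_j=\sum_je_j=\zeta$.

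**Lemma 9.** *If $g:\mathbb T^d\to[0,1]$ is unimodal, then $\hat g(e_j)\ge0$ and*
$$
|\hat g(\xi_j)|\le\hat g(e_j)-c\,\hat g(e_j)^{1+2/d}.
$$

*Proof.* Take $j=1$. By the layer-cake formula and Jensen's inequality, it suffices to treat indicators. Up to null sets, a unimodal indicator has the form $\mathbf 1\{|y_1|\le r(y')\}$, where $y'=(y_2,\dots,y_d)$ and $0\le r\le\frac12$. Put $\sigma=\sin(2\pi r)$ and $\sigma'=\max_{i\ge2}|\sin(2\pi y_i)|$. Then
$$
\hat g(e_1)=\frac1\pi\int\sigma\,dy',\qquad\hat g(\xi_1)=\frac1\pi\int\frac{\sin(2\pi dr)}d\prod_{i\ge2}\cos(2\pi y_i)\,dy' .
$$
The inequality $|\sin d\theta|\le|\sin\theta|\,(1+(d-1)|\cos\theta|)$ bounds the absolute value of the fraction by $\sigma(1-\sigma^2/4)$. The product has absolute value at most $1-\sigma'^2/2$. Hence
$$
\hat g(e_1)-|\hat g(\xi_1)|\ge\frac1{4\pi}\int\sigma\max\{\sigma,\sigma'\}^2\,dy' .
$$
Let $I=\int\sigma$ and $u=(I/2)^{1/d}$. The set $\{\sigma'\le u\}$ has volume at most $u^{d-1}$. Thus $\{\max\{\sigma,\sigma'\}\le u\}$ contributes at most $u^d=I/2$ to $I$. The last displayed integral is therefore at least $u^2I/2$. ∎

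**Two test densities.** Consider
$$
p^a=1+a\sum_j\cos(2\pi x_j),\qquad q^a=1+a\sum_j\cos(2\pi\xi_j\cdot x).
$$
Fix $0<a_1<1/(2d)$ such that both belong to $\mathcal P$ for $0\le a\le2a_1$. For either density, when $x$ is uniform, the $d$ phases are independent and uniform, and their sum is $2\pi\zeta\cdot x$.

Below, $\nu$ ranges over multi-indices with all entries odd and positive, and $|\nu|=\sum_j\nu_j$. Set
$$
\omega_\nu=\prod_j\frac1{\nu_j!}\int_0^1\cos^{\nu_j+1}(2\pi u)\,du>0 .
$$
Expanding the logarithm gives
$$
\widehat{\log p^a}(\zeta)=\widehat{\log q^a}(\zeta)=(-1)^{d-1}J(a),\qquad J(a)=\sum_\nu(|\nu|-1)!\,\omega_\nu\, a^{|\nu|}.
$$

Let $L$ be unimodal, so that each $g_\lambda$ is unimodal. Define
$$
m_\lambda=\int e^{-\lambda L},\qquad\alpha_{\lambda,j}=\frac{\hat g_\lambda(e_j)}{m_\lambda},\qquad\alpha'_{\lambda,j}=\frac{\hat g_\lambda(\xi_j)}{m_\lambda}.
$$
Expanding the $N$-th power in (2) gives
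$$
(-1)^{d-1}\hat F_{p^a}(\zeta)=\int_0^\infty m_\lambda^N\sum_{|\nu|\le N}\frac{N!}{(N-|\nu|)!}\,\omega_\nu\,(a\alpha_\lambda)^\nu\,\frac{d\lambda}\lambda .\tag{12}
$$
The same formula holds for $q^a$ with $\alpha'$ in place of $\alpha$.

Suppose the worst-case risk is $\varepsilon^2$. We may assume that $\varepsilon$ is below a small constant. Take $\kappa$ from Lemma 6(a) at frequency $\zeta$. Since (12) is nonnegative and $J(a_1)>0$, we have $\kappa>0$. Define a positive measure on pairs $(\lambda,\nu)$ with $|\nu|\le N$ by
$$
\mu(d\lambda,\nu)=w_\nu(\lambda)\frac{d\lambda}\lambda,\qquad w_\nu(\lambda)=\kappa\,m_\lambda^N\frac{N!}{(N-|\nu|)!}\,\omega_\nu\,(a_1\alpha_\lambda)^\nu .
$$
Lemma 6(a) becomes
$$
\int u^{|\nu|}d\mu=J(ua_1)+O(\varepsilon),\qquad0\le u\le2.\tag{13}
$$
In particular, the total mass of $\mu$ is at most $C$. We show that a fixed amount of this mass lies where $\max_j\hat g_\lambda(e_j)\ge c/N$. Put $k_\lambda=Na_1\max_j\alpha_{\lambda,j}$.

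**Step 1: small values of $k_\lambda$.** Let $5c_1=J(a_1)-2^dJ(a_1/2)>0$. By (13),
$$
\mu(|\nu|>d)\ge\int(1-2^{d-|\nu|})\,d\mu\ge4c_1 .
$$
On the other hand, $w_\nu\le w_\zeta\prod_jk_\lambda^{\nu_j-1}/\nu_j!$, so
$$
\sum_\nu w_\nu(\lambda)\le e^{dk_\lambda}w_\zeta(\lambda).\tag{14}
$$
For a small constant $k_0>0$, this gives $\mu(|\nu|>d,\ k_\lambda\le k_0)\le C(e^{dk_0}-1)\le c_1$. Hence $\mu(k_\lambda>k_0)\ge3c_1$.

**Step 2: large values of $k_\lambda$.** By (13) with $u=2$, there is a constant $\nu_0$ such that $\mu(|\nu|>\nu_0)\le c_1/2$. If $|\nu|\le\nu_0$, $N\ge2\nu_0+2$, and $j$ maximizes $\alpha_{\lambda,j}$, then
$$
w_{\nu+2e_j}(\lambda)\ge c\,k_\lambda^2\,w_\nu(\lambda).
$$
Thus $\mu(|\nu|\le\nu_0,\ k_\lambda>k_1)\le C/k_1^2\le c_1/2$ for a large constant $k_1$. We conclude that $\mu(k_0<k_\lambda\le k_1)\ge2c_1$.

**Step 3: small values of $m_\lambda$.** Suppose $k_\lambda\le k_1$. The probability density $f=e^{-\lambda L}/m_\lambda$ is nondecreasing in each $|y_j|$, and $-\int f\cos(2\pi y_j)=\alpha_{\lambda,j}\le C/N$.

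Its $j$-th marginal is a mixture of uniform laws on the sets $\{|y_j|\ge\frac12-r\}$, with $0<r\le\frac12$. Under such a law, $-\cos(2\pi y_j)$ has mean $\sin(2\pi r)/(2\pi r)$. This mean is nonnegative, and it exceeds $\frac12$ if $r<\frac14$. Separating $r<\frac14$ from $r\ge\frac14$, and taking $\theta=1/(16d)$, we obtain
$$
\int_{|y_j|>1/2-\theta}f\le4\theta+2\alpha_{\lambda,j}.
$$
For large $N$, the cube $[-\frac12+\theta,\frac12-\theta]^d$ therefore has $f$-mass at least $\frac12$. On that cube, monotonicity gives $f\le(2\theta)^{-d}$. Consequently,
$$
m_{\lambda/2}=\sqrt{m_\lambda}\int\sqrt f\ \ge\ \tfrac12(2\theta)^{d/2}\sqrt{m_\lambda}.
$$
If $m_\lambda\le m_*:=(2\theta)^d/16$, it follows that $m_{\lambda/2}\ge2m_\lambda$.

The function $g_{\lambda/2}-g_\lambda/2=g_{\lambda/2}^2/2$ is unimodal, so $\hat g_{\lambda/2}(e_j)\ge\hat g_\lambda(e_j)/2$. Since $w_\zeta(\lambda)$ is proportional to $m_\lambda^{N-d}\prod_j\hat g_\lambda(e_j)$, these values of $\lambda$ satisfy $w_\zeta(\lambda/2)\ge2^{N-2d}w_\zeta(\lambda)$. By (14) and the scale invariance of $d\lambda/\lambda$,
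$$
\mu(k_\lambda\le k_1,\ m_\lambda\le m_*)\le Ce^{dk_1}2^{2d-N}\le c_1
$$
for large $N$.

**Conclusion.** The set $A=\{k_\lambda>k_0,\ m_\lambda>m_*\}$ has $\mu(A)\ge c_1$. On $A$, some $j$ satisfies $\hat g_\lambda(e_j)\ge c/N$, and Lemma 9 gives
$$
|\alpha'_{\lambda,j}|\le(1-cN^{-2/d})\,\alpha_{\lambda,j}.
$$
Also, $|\alpha'_{\lambda,i}|\le\alpha_{\lambda,i}$ for all $\lambda$ and $i$. Every monomial in (12) contains every coordinate, so
$$
(-1)^{d-1}\kappa\big(\hat F_{p^{a_1}}(\zeta)-\hat F_{q^{a_1}}(\zeta)\big)\ge cN^{-2/d}\mu(A).
$$
The two target coefficients agree, so Lemma 6(a) bounds the left side by $C\varepsilon$. Hence $\varepsilon^2\ge cN^{-4/d}$. ∎

### A.8 Proof of Theorem 2(iii)

The lower bound is Lemma 7. For the upper bound, we make an LED-KDE imitate the signed-kernel estimator $f_N=\phi\star p_0^N$.

**Step 1: an estimator to imitate.** Let $\Lambda=\log^2N$ and define, for $z\in\mathbb R$,
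$$
\ell_N(z)=\int_{1/N}^\Lambda(e^{-v}-e^{-vz})\frac{dv}v .
$$
We claim that the density proportional to $\exp\ell_N(f_N)$ has risk $O(r_N)$. Put $w=\ell_N(f_N)-\log p$, and fix $x$.

On the event $|f_N(x)-p(x)|\le e^{-R}/2$, we have $\ell_N(f_N)=\log f_N+O(1/N)$ at $x$. There $\chi(w)\le C(|f_N-p|^2+N^{-2})$, whose expectation is $O(r_N)$ by (5).

By Bernstein's inequality, the complementary event has probability at most $2e^{-c/r_N}$. For all real $z$,
$$
e^{\ell_N(z)}\le1+|z|,\qquad\ell_N(z)\ge-\log(N\Lambda)\,(1+e^{-\Lambda z}).
$$
Moreover, $\mathbb Ef_N(x)^2\le C$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$
\mathbb Ee^{-2\Lambda f_N(x)}\le\exp\big(-2\Lambda\,\phi\star p(x)+C\Lambda^2r_N\big)\le1 .
$$
By Cauchy–Schwarz, the complementary event contributes $O(e^{-c/r_N}\log N)$ to $\mathbb E\chi(w)$. The claim follows from (6).

From now on, $N$ is fixed. The functions $\ell_N(f_N)$ are Lipschitz uniformly over all datasets. Choose $h>0$ such that, for every dataset,
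$$
\|\mathcal G_h\star\ell_N(f_N)-\ell_N(f_N)\|_\infty\le1/N.\tag{15}
$$

**Step 2: random positive weights.** Take $B>\|\phi\|_\infty$, and set
$$
z(v)=\int_v^\Lambda e^{Bu}\frac{du}u,\qquad z_*=z(1/N).
$$
For $y\in\mathbb T^d$, define a probability law $P_y$ on $[0,z_*]$ by
$$
P_y([0,z(v)])=\exp\big(-v(\phi(y)+B)/N\big),\qquad1/N<v\le\Lambda,
$$
with the remaining mass at $z_*$. This is a valid law because $z$ is decreasing and $\phi+B>0$.

Fix the data and $x$, and take independent variables $Z_i\sim P_{x-X_i}$. Then
$$
\mathbb E\max_iZ_i=z_*-\int_{1/N}^\Lambda e^{-v(f_N(x)+B)}e^{Bv}\frac{dv}v=\ell_N(f_N(x))+c_*,
$$
where $c_*$ depends on neither $x$ nor the data.

The difference between $\log(N^{-1}\sum_ie^{Z_i})$ and $\max_iZ_i$ is at most $\log N$ in absolute value. It vanishes when all the $Z_i$ equal $z_*$, which fails with probability at most $N\exp(-(B-\|\phi\|_\infty)/N^2)$. For large $B$, the function $\bar U(x)=\mathbb E\log(N^{-1}\sum_ie^{Z_i})$ therefore satisfies, for every dataset,
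$$
\|\bar U-\ell_N(f_N)-c_*\|_\infty\le1/N.\tag{16}
$$

**Step 3: a deterministic kernel.** Partition the torus into cubes $Q$ of side $1/M$, and attach independent uniform variables $\omega_Q\in(0,1)$ to them. For $y\in Q$, let $\log L(y)$ be the $\omega_Q$-quantile of $P_y$. Then $1\le L\le e^{z_*}$.

Fix a dataset of distinct points. For large $M$, the points $x-X_i$ lie in distinct cubes for every $x$, so $\mathbb E_\omega U=\bar U$. The variables $U(x)$ and $U(x')$ are independent unless $x-x'$ lies within $\sqrt d/M$ of some $X_i-X_j$. Each Fourier coefficient of $U-\bar U$ thus has second moment at most $Cz_*^2N^2M^{-d}$. Since the Fourier coefficients of $\mathcal G_h$ are summable,
$$
\mathbb E_\omega\|\mathcal G_h\star(U-\bar U)\|_\infty\to0\qquad\text{as }M\to\infty .
$$
By bounded convergence, this remains true after averaging over a uniformly distributed dataset. Choose $M$ and a realization of $\omega$ for which the dataset average of this norm is at most $e^{-RN}/N$.

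Under every $p\in\mathcal P$, the dataset has density at most $e^{RN}$. Our fixed kernel therefore satisfies
$$
\sup_{p\in\mathcal P}\mathbb E\|\mathcal G_h\star(U-\bar U)\|_\infty\le1/N .
$$
Together with (15), (16) and the Lipschitz property of (6), this shows that $(\mathcal G_h,L)\star p_0^N$ has risk at most $Cr_N+6/N$. Normalizing $L$ leaves the estimator unchanged. ∎

### A.9 Proof of Theorem 3

We first pass from $p_t$ to $p$. Put $w=\log(\tilde q_t/p_t)$ and $v=\log(p_t/p)$, so that $|v|\le Ct$. Since $\chi(w)\ge c\min\{w^2,|w|\}$,
$$
\chi(w+v)=e^v\chi(w)+\chi(v)+(e^v-1)w\le C\big(\chi(w)+t^2\big).
$$
Also, $D_{\rm KL}(p_T\|1)\le\|p_T-1\|_2^2\le Ce^{-4\pi^2T}\le C/N$. Equations (1) and (6) give
$$
D_{\rm KL}(p\|\tilde q_t)\le C\big(t^2+\mathbb L_t+1/N\big).
$$

For the stated kernels, the drift is bounded on $[t_N,T]$, and $N^{-2/d}\le t_N\le h_N$. For $u\ge1$, we have $p_u^N\ge c$ deterministically, so (11) holds everywhere and gives score risk $O(1/N)$. Using Theorem 1(i) for $u\le1$,
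$$
\mathbb E\,\mathbb L_{t_N}\le C\int_{t_N}^1\Big(\frac1{N^2u^d}+\frac1{N(u\vee h_N)^{1+d/2}}\Big)du+\frac{C\log N}N .
$$
The second term of the integral and the last term contribute $O(r_N)$. For $d\ge2$, the first term contributes $O(N^{-2}t_N^{1-d})=O(N^{-4/(d+1)})$. For $d=1$, it contributes $N^{-2}\log N=O(r_N)$. Since $t_N^2=N^{-4/(d+1)}$, the upper bound follows.

For the converse, there is nothing to prove if $t\ge t_N$. Otherwise, average over the densities $p^{a,1}(\cdot-z)$, with $a\in[0,a_0]$ and $z\in\mathbb T^d$ uniform. This prior does not depend on time. By Lemmas 6(b) and 8(a), the averaged score risk at each $u\in[t_N,2t_N]$ is at least $c/(N^2u^d)$. Integrating over this interval gives
$$
\sup_{p\in\mathcal P}\mathbb E\,\mathbb L_t\ge cN^{-2}t_N^{1-d}=cN^{-4/(d+1)}.\qquad∎
$$
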